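# DPMR: Metering and Refinement for Optimal Gradient Recycling under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Private gradient descent pays at every step for directions it has already released. Recycling methods such as DPDR try to pay only for what is new. We ask how much any such method can save: what is the least error with which a private mechanism can release all $T$ gradients of its own training run? Let $\eta$ be the error of releasing one gradient, let the step size be the inverse smoothness, and let the dimension be at least of order $\log T$. For smooth Lipschitz losses the answer is $\min\{1,\eta\sqrt T\}$, so recycling gains nothing in the worst case. For convex losses it is
$$\min\{1,\ \eta T^{1/3},\ \eta^{4/5}T^{1/5}\}.$$
This is sharp up to a constant for $T\le\eta^{-3/2}$, and up to a polylogarithmic factor afterwards. Convex training can therefore keep its gradients accurate for about $\eta^{-4}$ steps, where composition allows $\eta^{-2}$.

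## 1 Introduction

DP-SGD [1] protects training data by adding fresh noise to every gradient. The noise in each step grows like $\sqrt T$, however similar the gradients are. Liu et al. [2] argue that this is wasteful. Their method DPDR regards the previous noisy gradient as *common knowledge* and spends most of the budget on the *incremental information* orthogonal to it.

Two difficulties arise in quantifying the possible saving. First, coherence is observed in the averaged gradient, and the sensitivity bound of [2] is derived for that average. Privacy depends on the gradient of each record, which may keep changing while the average stands still. Second, noise moves the iterates, and this creates further changes that must be protected.

We therefore study the minimax error of the released gradients over all private mechanisms, and construct a mechanism, **DPMR**, that nearly attains it. The contributions are the following, stated for step size equal to the inverse smoothness.

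- We prove that along convex gradient descent, the squared increments of *every* record's gradient sum to $O(T^{1/3})$. The exponent is sharp, and the bound is stable under arbitrary gradient errors.
- We show that metering these increments gives error $O(\eta T^{1/3})$ for $T\le\eta^{-3/2}$. The best earlier worst-case bound that we know of is $O(\eta\sqrt T)$.
- For longer runs, we refine a coarse private trajectory by inserting midpoints, and obtain error $\tilde O(\eta^{4/5}T^{1/5})$.
- We prove matching lower bounds, and show that $\eta\sqrt T$ cannot be improved without convexity.

## 2 Related Work

**Gradient differences.** DIFF2 [3] and the methods of [4, 5] privatize differences of gradients and bound each difference by smoothness times the step length. When gradients stay of constant size, this retains the square-root rate. Our first algorithm is the restarted recursion of [3], combined with the individual privacy filter of Feldman and Zrnic [6]. Its new ingredient is the bound on a record's total expenditure. The analysis of SARAH [7] uses convexity to control squared differences *on average over records*, whereas we control every record.

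**Other release targets.** Amplification by iteration [8, 9] beats composition by hiding intermediate iterates. Tree-based noise [10] aims at accurate prefix sums. Near-optimal rates are known for one final model [4, 11]. Here all iterates are public and the gradients themselves must be accurate. The closest question is that of Livni [12], who asks how many samples are needed to give gradient descent accurate population gradients. That work concerns statistical error and assumes neither smoothness nor privacy.

**Borrowed tools.** Our proximal subroutine is a form of localization and recursive regularization [4, 13]. Clipping through a Lipschitz extension follows the use of such extensions in [11]. Lemma 2 is a discrete, perturbed relative of the fractional time regularity of convex gradient flows [14]. The lower bounds end in a standard fingerprinting argument [15, 16].

## 3 Preliminaries

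A dataset consists of losses $\ell_1,\dots,\ell_n:\mathbb R^d\to\mathbb R$ with average $L$. Neighboring datasets differ in one loss.

**Definition 1 (Privacy [17]).** For $0<\mu\le1$, a mechanism is *$\mu$-private* if its outputs on neighbors have Rényi divergence at most $\lambda\mu^2/2$ at every order $\lambda>1$.

This is $\mu^2/2$-zCDP. It survives post-processing, and the values $\mu^2$ add under adaptive composition. For $\epsilon\le1$ and $\delta\le1/e$, the choice $\mu=\epsilon/(2\sqrt{\ln(1/\delta)})$ gives $(\epsilon,\delta)$-DP.

**Lemma 1 (Adaptive Gaussian releases, cf. [6]).** Suppose that release $t$, given the earlier ones, has law $N(m_t,\sigma_t^2I)$ with $\sigma_t$ fixed. If $\sum_t\|m_t-m_t'\|^2/\sigma_t^2\le\mu^2$ for every pair of neighbors and every history, then the sequence is $\mu$-private.

**Assumption 1.** Each $\ell_i$ is $G$-Lipschitz and $\rho$-smooth.

**Assumption 2.** Each $\ell_i$ is convex.

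Fix a step size $\gamma\le1/\rho$. A *training mechanism* outputs $\tilde g_0,\dots,\tilde g_{T-1}$, which define
$$w_0=0,\qquad w_{t+1}=w_t-\gamma\tilde g_t,\qquad z_t=\tilde g_t-\nabla L(w_t).$$

**Definition 2 (Gradient error).** The error of a training mechanism is
$$\mathrm{Err}=\sup\Big(\frac1T\sum_{t<T}\mathbb E\|z_t\|^2\Big)^{1/2},$$
where the supremum is over datasets satisfying the assumptions in force.

The results depend on two numbers,
$$\eta=\frac{\sqrt d}{n\mu},\qquad \tau=\gamma\rho T,$$
and we assume $\tau\ge1$. By rescaling we take $G=\rho=1$, so errors are measured in units of $G$. Independent Gaussian noise then has $\mathrm{Err}=2\eta\sqrt T$.

We use two standard inequalities [18, Theorem 2.1.5] for a convex 1-smooth function $f$:
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2,\tag{1}$$
$$\|\nabla f(x)-\nabla f(y)\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle.\tag{2}$$

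## 4 Proposed Methods

Section 4.1 measures how much new information a convex run draws from one record. Section 4.2 describes the mechanism. All proofs are in Appendix A.

### 4.1 Gradient Variation along a Convex Run

In this subsection Assumptions 1 and 2 hold, the errors $z_t$ are arbitrary, and $Z=\sum_{t<T}\|z_t\|^2$. The updates split into a slowly moving common part and a small remainder.

**Lemma 2 (Decomposition).** For an integer $H\ge1$, put $B=8H+18Z$. There are vectors $c_t$ of norm at most 1 such that
$$\sum_{t<T}\|\tilde g_t-c_t\|^2\le B,\qquad\sum_{t<T}\|c_{t+1}-c_t\|^2\le B/H^2.$$

By (2), the whole increment of a record's gradient is controlled by its component parallel to the update. Along a fixed direction these components telescope. A record can therefore keep producing new information only if the updates keep changing, which Lemma 2 limits.

**Theorem 1 (Incremental information of one record).** Every convex, 1-Lipschitz, 1-smooth function $\ell$ satisfies
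$$\sum_{t<T}\|\nabla\ell(w_{t+1})-\nabla\ell(w_t)\|^2\le40\gamma\,(\tau^{1/3}+\gamma Z).$$
For $Z=0$, large $\tau$ and $d\ge300\ln(2\tau)$, the order $\gamma\tau^{1/3}$ is attained.

Smoothness alone gives $2\gamma(\tau+\gamma Z)$.

### 4.2 Metering and Refinement

**Metered differences.** Theorem 1 does not say when a record's increments occur, so we give each record one allowance for the whole run. Set $\nu=\max\{\tau^{1/3},10^7\eta^4\tau^3\}$. If $\nu>\tau$, output zeros. Otherwise set
$$V_0=80\gamma\nu,\qquad H=\big\lceil\gamma^{-1}\sqrt{\tau/\nu}\,\big\rceil,\qquad\sigma^2=650\sqrt{\tau\nu}/(n\mu)^2.$$

> **Algorithm 1: Metering.** For $t=0,\dots,T-1$:
> 1. For $t\ge1$, let $\Delta_{t,i}=\nabla\ell_i(w_t)-\nabla\ell_i(w_{t-1})$. Record $i$ is *active* if $\sum_{s=1}^t\|\Delta_{s,i}\|^2\le V_0$.
> 2. If $H$ divides $t$, release $\tilde g_t=\nabla L(w_t)+N(0,\sigma^2I)$.
> 3. Otherwise release $\tilde g_t=\tilde g_{t-1}+\frac1n\sum_{i\text{ active}}\Delta_{t,i}+N(0,\sigma^2I/H)$.

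**Midpoint refinement.** For $\tau>\eta^{-3/2}$, the noise of Algorithm 1 dominates the bound in Theorem 1. We then build the trajectory from coarse to fine. Assume $T=2^J$ with $J\ge1$, since rounding $T$ up and truncating the output costs only a constant factor.

The following subroutine takes the average $\Phi$ of $n$ convex, 1-smooth, $C$-Lipschitz functions on $\mathbb R^N$, one per record, and a step $0<h\le T$.

> **Prox$(\Phi,p,h,C,\mu')$.** Put $y_0=p$ and $h_j=2^{-j}h$. For $j=0,\dots,J$:
> 1. Let $x_j=\arg\min_x\{\Phi(x)+\|x-y_j\|^2/(2h_j)\}$ and $u_j=(y_j-x_j)/h_j$.
> 2. Let $\tilde u_j=u_j+N\big(0,4(J+1)C^2(n\mu')^{-2}I\big)$ and $y_{j+1}=y_j-h_{j+1}\tilde u_j$.
>
> Return $y_J-h_J\tilde u_J$.

Let $k_0$ be the largest of $1,2,4,\dots$ such that
$$\alpha:=k_0^{-1/2}\ge200J^{5/2}\eta^{4/5}\tau^{1/5}.\tag{3}$$
If there is none, output zeros. Write $\theta_k=\tau/k$.

> **Algorithm 2: Refinement.**
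> 1. Put $p_0=0$ and $p_r=\mathrm{Prox}(L,p_{r-1},\theta_{k_0},1,\mu/\sqrt{2k_0})$ for $r=1,\dots,k_0$.
> 2. While the path $p_0,\dots,p_k$ has $k<T$ segments, let $\bar p\in\mathbb R^{kd}$ list their midpoints. Put $h=\theta_k/(k\alpha^2)$ and $C_k=8\theta_k\sqrt J/(\alpha\sqrt k)$. For $m=(m_1,\dots,m_k)$ define
> $$\phi_i(m)=\sum_{r=1}^k\Big[\ell_i(m_r)-\tfrac12\langle\nabla\ell_i(p_{r-1})+\nabla\ell_i(p_r),m_r\rangle\Big],$$
> $$\hat\phi_i(m)=\inf_x\{\phi_i(x)+C_k\|m-x\|\}.$$
> Compute $m=\mathrm{Prox}\big(\frac1n\sum_i\hat\phi_i,\ \bar p,\ h,\ \min\{C_k,2\sqrt k\},\ \mu/\sqrt{2J}\big)$, and insert each $m_r$ between $p_{r-1}$ and $p_r$.
> 3. Output $\tilde g_t=(p_t-p_{t+1})/\gamma$. If $\sum_t\|\tilde g_t\|^2>4T$, output zeros instead.

**Mixed strategy.** DPMR uses Algorithm 1 if $\tau\le\eta^{-3/2}$ and Algorithm 2 otherwise.

**Discussion.** (1) Algorithm 1 runs online and needs one gradient per record per step. Algorithm 2 plans the entire run and solves strongly convex subproblems, which we take to be solved exactly. (2) Refinement looks for a point near each midpoint whose gradient is near the average of the endpoint gradients. It keeps the right side of (2), for $f=L$, at $O(\tau/k^2)$ on an average segment. Few records can then change much within a short segment, which permits aggressive clipping.

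## 5 Privacy Analysis

**Theorem 2 (Privacy guarantee).** Algorithm 1 is $\mu$-private whenever all gradients have norm at most 1. Algorithm 2 is $\mu$-private under Assumptions 1 and 2.

In Algorithm 1 the meter enforces privacy by itself. Convexity is needed only to show that records are unlikely to exhaust their allowance.

## 6 Convergence Analysis

**Theorem 3 (Gradient error).** Under Assumptions 1 and 2:

(a) Algorithm 1 has $\mathrm{Err}=O(\eta\tau^{1/3}+\eta^2\tau)$, which is $O(\eta\tau^{1/3})$ for $\tau\le\eta^{-3/2}$.

(b) For $\tau\ge\eta^{-3/2}$, Algorithm 2 has $\mathrm{Err}=O\big(\eta^{4/5}\tau^{1/5}\log^{7/2}(2T)\big)$.

Smoothness gives $L(w_{t+1})\le L(w_t)-\frac\gamma2\|\nabla L(w_t)\|^2+\frac\gamma2\|z_t\|^2$. Summing over $t$ yields
$$\frac1T\sum_{t<T}\mathbb E\|\nabla L(w_t)\|^2\le\underbrace{\frac{2(L(w_0)-\inf L)}{\gamma T}}_{\text{optimization}}+\underbrace{\mathrm{Err}^2}_{\text{privacy}}.$$
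This has the form of the convergence bound in [2], with a privacy term that grows sublinearly in $T$. The gain concerns the accuracy of the whole run. We do not improve the known rates for a single final model.

## 7 Optimality Results

The next theorem applies to every training mechanism, whatever its clipping rule, memory or running time.

**Theorem 4 (Lower bounds).** Let $d\ge300\ln(2\tau)$. There is an absolute constant $c>0$ such that every $\mu$-private training mechanism satisfies:

(a) $\mathrm{Err}\ge c\min\{1,\eta\tau^{1/3},\eta^{4/5}\tau^{1/5}\}$ under Assumptions 1 and 2;

(b) $\mathrm{Err}\ge c\min\{1,\eta\sqrt\tau\}$ under Assumption 1 alone.

Both bounds also hold for $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta\le1/(40n)$, with $\epsilon$ in place of $\mu$.

The zero output has error at most 1. For $\eta\le1$, the minimax error of $\mu$-private mechanisms is thus as follows.

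| Losses | Length of run | Minimax error |
|---|---|---|
| Smooth | all $\tau$ | $\Theta(\min\{1,\eta\sqrt\tau\})$ |
| Smooth, convex | $\tau\le\eta^{-3/2}$ | $\Theta(\eta\tau^{1/3})$ |
| Smooth, convex | $\eta^{-3/2}\le\tau\le\eta^{-4}$ | $\tilde\Theta(\eta^{4/5}\tau^{1/5})$ |
| Smooth, convex | $\tau\ge\eta^{-4}$ | $\Theta(1)$ |

The convex hard instance is a winding valley that carries every accurate run past many different private queries. Runs on it travel a distance of order $\tau$, so problems with a nearby minimizer may be easier.

## 8 Conclusion

In the worst case, recycling cannot beat the square-root rate for smooth losses, but it gives a polynomial saving for convex ones. We determined that saving for every length of run. A polylogarithmic gap remains for long runs, and a factor $\sqrt{\log(1/\delta)}$ remains under $(\epsilon,\delta)$-DP. Our algorithms use full batches and have not been tested experimentally. We do not know whether an online first-order method attains $\eta^{4/5}\tau^{1/5}$.

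## A Appendix: Proofs

Auxiliary notation is local to each subsection.

### A.1 Lemma 2 and Theorem 1

**Lemma 2.** Continue the run beyond time $T$ with zero errors, and write $g_t=\nabla L(w_t)$. Since $\gamma\le1$, inequality (1) remains true with $\gamma/2$ in place of $1/2$. Applying it to consecutive iterates, and then to $w_u$ and $w_s$ for $s<u$, gives
$$\frac{L(w_{t-1})-L(w_t)}\gamma\ge\tfrac12\|g_{t-1}\|^2+\tfrac12\|g_t\|^2+\langle g_t,z_{t-1}\rangle,$$
$$\frac{L(w_s)-L(w_u)}\gamma\le\sum_{t=s+1}^u\langle g_s,g_t+z_{t-1}\rangle+\tfrac12\|g_s\|^2-\tfrac12\|g_u\|^2.$$
Sum the first over $s<t\le u$ and compare with the second. The result is $\sum_{t=s+1}^u\langle g_t-g_s,g_t+z_{t-1}\rangle\le0$, or equivalently
$$\sum_{t=s+1}^u\|g_t-g_s+z_{t-1}\|^2\le\sum_{t=s+1}^u\big(\|g_s\|^2-\|g_t\|^2+\|z_{t-1}\|^2\big).$$

Take $u=s+H$ and sum over $s<T$. At each lag $j\le H$, the differences of squared norms telescope to at most $j$. The right side therefore totals at most $H^2+HZ$. With $R_s=\frac1H\sum_{j=1}^H\|g_{s+j}-g_s\|^2$, we obtain $\sum_{s<T}R_s\le2H+4Z$.

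Define the convex combinations
$$c_t=\sum_{j=0}^{H-1}\frac{2(H-j)}{H(H+1)}\,g_{t+j},\qquad\text{so that}\qquad c_{t+1}-c_t=\frac2{H(H+1)}\sum_{j=1}^H(g_{t+j}-g_t).$$
Jensen's inequality gives $\|c_t-g_t\|^2\le2R_t$ and $\|c_{t+1}-c_t\|^2\le4R_t/H^2$. In particular $\|\tilde g_t-c_t\|^2\le4R_t+2\|z_t\|^2$. Summing over $t$ proves both claims. ∎

**Theorem 1.** Let $a_t=\nabla\ell(w_t)$, and let $V$ be the sum to be bounded. By (2),
$$V\le\gamma\sum_{t<T}\langle a_t-a_{t+1},c_t\rangle+\gamma\sum_{t<T}\langle a_t-a_{t+1},\tilde g_t-c_t\rangle.$$
Summation by parts bounds the first sum by $2+\sum_t\|c_{t+1}-c_t\|\le2+\sqrt{TB}/H$. The second term is at most $V/2+\gamma^2B/2$. Hence
$$V\le4\gamma+2\gamma\sqrt{TB}/H+\gamma^2B\le4\gamma+T/H^2+2\gamma^2B.$$
The choice $H=\lceil\tau^{1/3}/\gamma\rceil$ gives $V\le37\gamma\tau^{1/3}+36\gamma^2Z$. Sharpness is proved at the end of A.5. ∎

### A.2 Lemma 1 and Theorem 2

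**Lemma 1.** Let $\Lambda$ be the likelihood ratio of the two output laws, and put $D=\sum_t\|m_t-m_t'\|^2/\sigma_t^2$. Conditioning one step at a time shows that $\Lambda^\lambda e^{-\lambda(\lambda-1)D/2}$ has mean 1 under the second law. Thus $\mathbb E\Lambda^\lambda\le e^{\lambda(\lambda-1)\mu^2/2}$. ∎

**Algorithm 1.** Fix a history. Only the replaced record affects the difference of the conditional means. At a restart this difference has norm at most $2/n$. Over the other steps its squared norms sum to at most $4V_0/n^2$. Since $\lceil T/H\rceil\le2\sqrt{\tau\nu}$ and $HV_0\le160\sqrt{\tau\nu}$, the sum in Lemma 1 is at most $648\sqrt{\tau\nu}/(n\sigma)^2\le\mu^2$.

**Algorithm 2.** We first check that the $\hat\phi_i$ are valid inputs to Prox. Each $\phi_i$ is convex, 1-smooth and $2\sqrt k$-Lipschitz. Bound $\ell_i$ below by the average of its tangent planes at $p_{r-1}$ and $p_r$, and bound $\ell_i(\bar p_r)$ above by convexity. This gives
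$$\phi_i(\bar p)-\inf\phi_i\le\tfrac14\sum_r\langle\nabla\ell_i(p_r)-\nabla\ell_i(p_{r-1}),p_r-p_{r-1}\rangle.\tag{4}$$
So $\hat\phi_i$ is finite and convex, with $\inf\phi_i\le\hat\phi_i\le\phi_i$. Its conjugate is the 1-strongly convex function $\phi_i^*$ restricted to the ball of radius $C_k$. Hence $\hat\phi_i$ is 1-smooth, and
$$\nabla\hat\phi_i(m)=\arg\max_{\|y\|\le C_k}\{\langle m,y\rangle-\phi_i^*(y)\}.$$
This vector has norm at most $\min\{C_k,2\sqrt k\}$, and it equals $\nabla\phi_i(m)$ whenever $\|\nabla\phi_i(m)\|\le C_k$. Consequently
$$\|\nabla\hat\phi_i(m)-\nabla\phi_i(m)\|\le2\|\nabla\phi_i(m)\|^2/C_k.\tag{5}$$
Given the earlier outputs, $\hat\phi_i$ depends only on record $i$.

Within Prox, replacing a record changes $\nabla\Phi$ by at most $2C/n$ everywhere. For fixed $y_j$, strong convexity shows that $x_j$ moves by at most $2h_jC/n$, so $u_j$ moves by at most $2C/n$. By Lemma 1, Prox is $\mu'$-private. The squared budgets of all calls sum to at most $\mu^2/2+\mu^2/2$. ∎

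### A.3 Theorem 3(a)

If $\nu>\tau$, then $\eta^2\tau>10^{-4}$ and the zero output suffices. Otherwise let $\zeta_t$ be the noise accumulated from the latest restart through time $t$. Put
$$W=\sum_{t<T}\|\zeta_t\|^2,\qquad A=2d\sigma^2=1300\eta^2\sqrt{\tau\nu}.$$
Then $\mathbb E\|\zeta_t\|^2\le A$ and $\mathbb E\|\zeta_t\|^4\le3A^2$. The choice of $\nu$ gives $\mathbb E[\gamma W]\le\tau A\le\nu/2$. The noise is independent across restarts, so
$$\mathrm{Var}(\gamma W)\le3\gamma^2HTA^2\le3\sqrt{\tau\nu}\,A.$$
Chebyshev's inequality and $\nu^3\ge\tau$ give $\Pr[\gamma W>\nu]\le12A$.

On the event $\gamma W\le\nu$, all records stay active. Indeed, if they are active before time $t$, then $z_s=\zeta_s$ for $s<t$. Apply Theorem 1 to the run with these errors followed by zeros. It bounds every meter at time $t$ by $40\gamma(\tau^{1/3}+\nu)\le V_0$. By induction, $z_t=\zeta_t$ throughout.

In all cases, a record's accumulated contribution to $\tilde g_t$ is its gradient at some iterate, so $\|z_t-\zeta_t\|\le2$. Therefore
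$$\mathbb E\|z_t\|^2\le2A+8\cdot12A=O(\eta^2\tau^{2/3}+\eta^4\tau^2).\qquad∎$$

Without convexity, take $\nu=\tau$ and replace Theorem 1 by the bound $2\gamma(\tau+\gamma Z)$. The same proof gives $\mathrm{Err}=O(\eta\sqrt\tau)$ when $10^7\eta^4\tau^2\le1$, and the zero output does so otherwise. This is the upper bound in the first row of the table.

### A.4 Theorem 3(b)

**Lemma 3.** With probability at least $1-T^{-3}$, the output $m$ of Prox satisfies
$$\|\nabla\Phi(m)+(m-p)/h\|\le50J^2C\sqrt N/(n\mu').$$

*Proof.* Write $\xi_j=\tilde u_j-u_j$, and note that $u_j=\nabla\Phi(x_j)$. The recursion gives
$$(x_{j+1}-x_j)+h_{j+1}(u_{j+1}-u_j)=-h_{j+1}\xi_j.$$
Taking the inner product with $u_{j+1}-u_j$ and using (2) gives $\|u_{j+1}-u_j\|\le\|\xi_j\|$. Also $m=x_J-h_J\xi_J$ with $h_J\le1$, so $\|\nabla\Phi(m)-u_J\|\le\|\xi_J\|$.

Thus every $\tilde u_j$ is within $2\sum_i\|\xi_i\|$ of $\nabla\Phi(m)$. So is $(p-m)/h$, which is a convex combination of the $\tilde u_j$. A standard Gaussian in $\mathbb R^N$ has norm at most $\sqrt N+\sqrt{6J}\le4\sqrt{NJ}$, except with probability $e^{-3J}\le T^{-4}$. A union bound over the $J+1\le T$ noise vectors finishes the proof. ∎

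From $\tau\ge\eta^{-3/2}$ and (3) we get $\alpha\ge\tau^{-1/3}$, hence $k_0\le T$, and also $\alpha^2\ge71J^2\eta$. Assume for now that every call satisfies the bound of Lemma 3.

For a path with $k$ segments, put $g_r=\nabla L(p_r)$ and $v_r=(p_{r-1}-p_r)/\theta_k$. We track
$$S_k=\sum_{r=1}^k\langle g_r-g_{r-1},p_r-p_{r-1}\rangle\ge0,\qquad E_k^2=\frac1{2k}\sum_{r=1}^k\big(\|g_{r-1}-v_r\|^2+\|g_r-v_r\|^2\big).$$

**The coarse path.** Lemma 3 gives $\|g_r-v_r\|\le71J^2\eta/\alpha\le\alpha$, so $\sum_r\|g_r-v_r\|^2\le1$. Expanding squares gives
$$0\le2S_{k_0}/\theta_{k_0}=\|g_0\|^2-\|g_{k_0}\|^2+\sum_r\|g_r-v_r\|^2-\sum_r\|g_{r-1}-v_r\|^2.$$
Hence $S_{k_0}\le\theta_{k_0}$ and $E_{k_0}^2\le3\alpha^2/2$.

**One refinement.** We claim that if $S_k\le2\theta_k$, then
$$S_{2k}/\theta_{2k}\le S_k/\theta_k+1/J,\qquad E_{2k}\le E_k+6\alpha.\tag{6}$$
Write $\theta=\theta_k$ and $e=m-\bar p$. Let $f$ and $\hat f$ be the averages over $i$ of $\nabla\phi_i(m)$ and $\nabla\hat\phi_i(m)$. Thus $f_r=\nabla L(m_r)-(g_{r-1}+g_r)/2$. Expanding the two halves of each segment gives the identity
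$$S_{2k}=S_k/2+2\langle e,f\rangle.\tag{7}$$

*Noise.* We have
$$\min\{C_k,2\sqrt k\}\le C_k^{1/4}(2\sqrt k)^{3/4}=(64\tau\sqrt J/\alpha)^{1/4}.$$
By Lemma 3 and (3), the residual $\xi=\hat f+e/h$ satisfies
$$\|\xi\|\le201J^{21/8}\eta\sqrt k\,(\tau/\alpha)^{1/4}\le\tfrac12\alpha\sqrt{k/J}.$$
In particular $h\|\xi\|^2\le\theta/4$.

*Displacement.* By convexity and (4),
$$\|e\|^2/h-\langle e,\xi\rangle=-\langle e,\hat f\rangle\le\frac1n\sum_i\big(\hat\phi_i(\bar p)-\hat\phi_i(m)\big)\le S_k/4\le\theta/2.$$
Since $\langle e,\xi\rangle\le\|e\|^2/(2h)+h\|\xi\|^2/2$, it follows that $\|e\|^2\le2h\theta$. This gives $\|e\|/h\le\alpha\sqrt{2k}$ and $2\|e\|/C_k\le3/8$.

*Clipping bias.* Let $Q=\frac1n\sum_i\|\nabla\phi_i(m)\|^2$. By (5), $\|f-\hat f\|\le2Q/C_k$. Each block of $\nabla\phi_i(m)$ is the average of two gradient differences across new segments, so (2) gives $Q\le S_{2k}/2$. Moreover $\langle e,\hat f\rangle\le h\|\xi\|^2/4\le\theta/16$. Now (7) yields
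$$Q\le\theta/2+\theta/16+3Q/8.$$
Hence $Q\le\theta$ and $\|f-\hat f\|\le\frac14\alpha\sqrt{k/J}$.

*Proof of (6).* We now have $\|f+e/h\|\le\alpha\sqrt{k/J}$, and therefore
$$\langle e,f\rangle\le\tfrac h4\|f+e/h\|^2\le\theta/(4J).$$
With (7), this proves the first part of (6).

If $e$ and $f$ were zero, the residual at each midpoint would be the average of the two old residuals, and $E$ would not increase. The new velocities are $v_r\mp2e_r/\theta$. Minkowski's inequality and $h\le\theta$ thus give
$$E_{2k}\le E_k+\frac{\|f\|+2\|e\|/\theta}{\sqrt k}\le E_k+(1+3\sqrt2)\alpha.$$

**Conclusion.** There are at most $J$ refinements. So $S_k\le2\theta_k$ holds throughout, and $E_T\le8J\alpha$. The root mean square of the $z_t$ is at most $\sqrt2E_T$.

The final check in Algorithm 2 replaces only runs with error above 1, and replaces them by a run with error at most 1. After it the error is always at most 3. Some call fails with probability at most $(k_0+J)T^{-3}\le2\alpha^2$. Hence $\mathrm{Err}=O(J\alpha)$, and $\alpha$ is within a factor $\sqrt2$ of the right side of (3). If no $k_0$ exists, that side exceeds 1 and the zero output suffices. ∎

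### A.5 Theorem 4

**Lemma 4 (Fingerprinting, cf. [15, 16]).** Let $1\le m\le\sqrt N/(10\mu)$. No $\mu$-private mechanism maps $s^1,\dots,s^m\in\{\pm1\}^N$ to $a\in[-1,1]^N$ with $\mathbb E\|a-\bar s\|^2\le N/12$ on every input, where $\bar s$ is the mean. The same holds for $(\mu,\delta)$-DP if $m\delta\le1/40$.

*Proof.* Draw $p$ uniformly from $[-1,1]^N$, and draw the signs independently with mean $p$. Put $A_i=\langle a,s^i-p\rangle$. Differentiating the likelihood and integrating by parts gives
$$\sum_i\mathbb EA_i=\sum_j\mathbb E\big[(1-p_j^2)\,\partial_{p_j}\mathbb E(a_j\mid p)\big]=2\mathbb E\langle p,a\rangle\ge\frac{2N}3-2\sqrt{\frac N3\cdot\frac N{12}}=\frac N3.$$
If $a$ is instead computed with row $i$ resampled, the statistic has mean zero and second moment at most $N$. Privacy bounds the $\chi^2$-divergence between the two experiments by $e^{\mu^2}-1\le2\mu^2$, so $\mathbb EA_i\le\mu\sqrt{2N}$.

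Under $(\mu,\delta)$-DP, compare positive and negative parts and use $|A_i|\le2N$. This gives $\mathbb EA_i\le\sinh(\mu)\sqrt N+4N\delta$. In both cases the sum is below $N/3$, a contradiction. ∎

For $\tau$ below any fixed constant, use $m=\min\{n,\lfloor\sqrt d/(10\mu)\rfloor\}$ linear losses $\langle s^i,w\rangle/\sqrt d$, and let the others be zero. Lemma 4, applied to the rescaled average of the $\tilde g_t$ projected onto the cube, gives $\mathrm{Err}=\Omega(\min\{1,\eta\})$. So assume that $\tau$ is large.

**Common setup.** Put $\beta=10^{-6}$ and $q=\lfloor(d-1)/2\rfloor$. Ignoring a spare coordinate if there is one, write $w=(x,Y)$ with $Y=(y,u)\in\mathbb R^q\times\mathbb R^q$. For an integer $k$, let $h=\tau/(16k)$ and $I_j=[(2j-1)h,2jh]$ for $1\le j\le k$. The public loss is
$$F(x,Y)=\chi(x)+\kappa\psi(Y-\varphi(x)),\qquad\psi(r)=\max_{\|v\|\le1}\{\langle v,r\rangle-\|v\|^2/2\}.$$
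A secret is $s=(s_1,\dots,s_k)$ with $s_j\in\{\pm q^{-1/2}\}^q$. In each case we choose $\chi,\kappa,\varphi$ and functions $P_s$ with three properties.

- (i) $h\ge4$, $\kappa\le1$, $\varphi(0)=0$, $\|\varphi'\|\le4\beta\kappa$, and $-\partial_xF\in[1/5,1]$.
- (ii) $P_s$ is $\sqrt2$-Lipschitz, and $F+\lambda P_s$ satisfies the assumptions in force for $0\le\lambda\le1/40$.
- (iii) $\nabla_uP_s=s_j$ whenever $x\in I_j$ and $\|Y-\varphi(x)\|\le1/10$.

**The convex instance.** Take $\sqrt\tau\le k\le c_1\tau^{2/3}$ and
$$\kappa=\frac h{96k}=\frac{\tau}{1536k^2}.$$
Here $c_1$ is an absolute constant small enough that $\kappa h\ge1/\beta$. Since $q\ge16\ln k$, random signs and Hoeffding's inequality provide unit vectors $b_1,\dots,b_k\in\mathbb R^q$ with pairwise inner products at most $1/2$.

Let $\varphi$ be zero for $x\le0$, equal to $(b_j,0)$ on $I_j$, and constant after $I_k$. Interpolate across the gaps using $10t^3-15t^4+6t^5$. Then $\varphi$ is $C^2$, with $\|\varphi'\|\le4/h$ and $\|\varphi''\|\le12/h^2$.

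Let $\chi'$ rise linearly from $-1/2$ to $-1/4$ on $[0,2kh]$ and be constant on either side. On this interval $\chi''=12\kappa/h^2$. Hence $\chi-\kappa\langle v,\varphi\rangle$ is convex for each $\|v\|\le1$, and $F$ is a maximum of convex functions. Direct differentiation gives (i) and shows that $F$ is $0.51$-Lipschitz and $0.01$-smooth.

With $a_j=(b_j,s_j)$, define the Moreau envelope
$$P_s(Y)=\min_{Y'}\Big\{\max_j\langle a_j,Y'\rangle+10\|Y-Y'\|^2\Big\}.$$
It is convex, $\sqrt2$-Lipschitz and 20-smooth, which gives (ii). If $\|Y-(b_j,0)\|\le1/10$, then $Y'=Y-a_j/20$ lies within $0.171$ of $(b_j,0)$. For $i\ne j$,
$$\langle a_j-a_i,Y'\rangle\ge\tfrac12-2\sqrt2\cdot0.171>0.$$
So $Y'$ is the minimizer and $\nabla P_s(Y)=a_j$, which gives (iii).

**The non-convex instance.** Take $k=\lfloor\tau/64\rfloor$, $\kappa=1/4$, $\varphi=0$ and $\chi(x)=-x/2$. Put
$$P_s=\sum_j\vartheta_j(x)\,\zeta(\langle s_j,u\rangle).$$
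The cutoff $\vartheta_j\in[0,1]$ equals 1 on $I_j$ and vanishes at distance 1 or more from it, with $|\vartheta_j'|\le2$ and $|\vartheta_j''|\le6$. The function $\zeta$ is odd. Its derivative equals 1 on $[0,0.1]$, falls linearly to 0 at $0.2$, and stays 0. The cutoffs have disjoint supports, so $P_s$ is $\sqrt2$-Lipschitz and 20-smooth. Properties (i)–(iii) follow.

**The dataset.** Let
$$m=\min\{n,\lfloor\sqrt{kq}/(10\mu)\rfloor\}\ge1,\qquad\omega=\min\{m/(40n),\beta\kappa\}.$$
Give record $i\le m$ the loss $F+(n\omega/m)P_{s^i}$, and give the others $F$. Suppose that $\mathrm{Err}\le\beta^2\omega$. By Markov's inequality, with probability at least $1-\beta^2$,
$$\sum_t\|z_t\|^2\le\beta^2\omega^2T.\tag{8}$$
The vectors $\pi_t=\tilde g_t-\nabla F(w_t)$ are computable from the output. They satisfy $\|\pi_t\|\le\|z_t\|+\sqrt2\omega$. On the event (8), therefore, $\sum_t\|\pi_t\|\le2\beta\kappa T$.

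**An accurate run follows the valley.** Work on the event (8), and let $r_t=Y_t-\varphi(x_t)$. By (i), $|x_{t+1}-x_t|\le\gamma(1+\|\pi_t\|)$. Since $\nabla\psi$ is the projection onto the unit ball,
$$\|r_{t+1}\|\le\|r_t\|-\gamma\kappa\min\{1,\|r_t\|\}+2\gamma\|\pi_t\|+4\beta\gamma\kappa.$$
Summing from $r_0=0$ gives $\sum_t\min\{1,\|r_t\|\}\le8\beta T$.

Call $t$ *regular* if $\|r_t\|\le1/10$ and $\|\pi_t\|\le1$. At most $82\beta T$ steps are irregular, and their total length in $x$ is at most $84\beta\tau$. Also $x_T\ge\tau/5-2\beta\tau\ge2kh$, so forward steps cover every $I_j$.

For all but $5376\beta k$ indices $j$, irregular steps cover length at most $h/4$ of the right half of $I_j$. Regular forward steps cover the rest of that half. Each has length at most $2\gamma\le h/2$, and so starts inside $I_j$. For these $j$, the set $\mathcal T_j$ of regular times with $x_t\in I_j$ satisfies
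$$|\mathcal T_j|\ge h/(8\gamma)=T/(128k).\tag{9}$$

**Decoding.** For $t\in\mathcal T_j$, property (iii) shows that the $u$-component of $\pi_t$ is $\omega\bar s_j$ plus the $u$-component of $z_t$. Average it over $\mathcal T_j$, divide by $\omega$, and project onto $[-q^{-1/2},q^{-1/2}]^q$. Call the result $\hat s_j$, with $\hat s_j=0$ if $\mathcal T_j$ is empty. This is post-processing, and $\|\hat s_j-\bar s_j\|^2\le4$ always. By (8), (9) and Jensen's inequality,
$$\mathbb E\sum_j\|\hat s_j-\bar s_j\|^2\le(128\beta^2+4\cdot5376\beta+4\beta^2)\,k<k/12.$$
After scaling by $\sqrt q$, this contradicts Lemma 4 with $N=kq$. Therefore
$$\mathrm{Err}>\beta^2\omega=\Omega\big(\min\{1,\eta\sqrt k,\kappa\}\big).$$

For the non-convex instance this proves (b). For the convex instance, choose the permitted integer $k$ nearest to $k^*=(\tau/\eta)^{2/5}$, the point where $\eta\sqrt k=\tau/k^2$. If $k^*$ lies above, inside or below the permitted range, then $\min\{\eta\sqrt k,\kappa\}$ has order $\eta\tau^{1/3}$, $\eta^{4/5}\tau^{1/5}$ or 1, respectively. This proves (a). ∎

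**Sharpness in Theorem 1.** Run exact gradient descent on the convex loss $F$ with $k=\lfloor c_1\tau^{2/3}\rfloor$, and take $\ell=P_s/20$. Now $\pi_t=0$, so (9) holds for at least $k/2$ indices. The corresponding gradients $a_j/20$ are pairwise at least $1/20$ apart. The norms of the increments of $\nabla\ell(w_t)$ therefore sum to $\Omega(k)$. By the Cauchy–Schwarz inequality, their squares sum to $\Omega(k^2/T)=\Omega(\gamma\tau^{1/3})$. ∎
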